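# The Price of Truthfulness in Quantile-Fair Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile fairness asks for a policy that each of $n$ agents ranks above a $q$-fraction of a benchmark set of policies. Recent work made this notion oracle-efficient by using the convex hull of the agents' individually optimal policies as the benchmark, and showed that $q=1/e$ is always attainable. This benchmark is built from the reported reward functions, so an agent can move it by misreporting. In this paper, we determine how much of the fairness guarantee is compatible with honest reporting. Suppose that no agent may gain more than an $\epsilon$-fraction of their range of returns by lying. For large $n$ and $n^{-1/400}\le\epsilon\le 1/4$, we prove that the best worst-case quantile is $n^{-\Theta(1/\epsilon^2)}$. The impossibility holds for one-state MDPs with generic rewards that are linear in shared features. The matching mechanism works in every finite MDP, using $n$ calls to a policy optimization oracle and exact return evaluations. We also show that every mechanism with a constant quantile guarantee lets an agent gain a $(1/3-o(1))$-fraction of their range on some instance. Under exact strategyproofness, the best guarantee is exactly $\min_{1\le d<n}(d/n)^d\sim e^{-n/e}$.

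## 1 Introduction

Aligning an AI system with many people requires combining reward functions that conflict and have no common scale. Policy aggregation (Alamdari et al., 2024) does this through ranks. Each agent scores a policy by the fraction of a benchmark set that it beats, and the policy is $q$-quantile fair if every score is at least $q$. The original benchmark is the whole occupancy polytope, whose use appears to need an explicit model of the MDP. Korkmaz (2026) replaced it by the polytope $\mathcal K^*$ spanned by the return vectors of the $n$ individually optimal policies. This polytope can be found with $n$ calls to a policy optimization oracle, and it always admits a $1/e$-quantile fair policy.

The change of benchmark also changes the incentives. Reward functions come from the agents, who have a stake in the result. With the original benchmark this is no obstacle to a constant guarantee, because the centroid of the occupancy polytope is $1/e$-quantile fair and ignores the reports. With $\mathcal K^*$, each agent helps to define the standard of fairness.

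There is some reason to hope that this does no harm. When the $n$ return vectors are linearly independent, the centroid of $\mathcal K^*$ is obtained by running the optimal policy of a uniformly random agent, and no lie improves on that. However, independence fails whenever two agents share an optimal policy, or the rewards are linear in fewer than $n$ shared features. We therefore ask:

*How large a quantile can be guaranteed while keeping the incentive to misreport small?*

**Our Results.** Call a mechanism $\epsilon$-strategyproof if no agent can gain more than an $\epsilon$-fraction of their range of returns by misreporting. Our main result determines the trade-off up to a constant factor in the exponent.

**Theorem 1.1** (Informal). *For large $n$ and $n^{-1/400}\le\epsilon\le1/4$, the best quantile with respect to $\mathcal K^*$ that an $\epsilon$-strategyproof mechanism can guarantee is $n^{-\Theta(1/\epsilon^2)}$. Given exact returns, this rate is achieved with $n$ calls to a policy optimization oracle.*

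Two further results complete the picture. A constant quantile guarantee is impossible for every fixed $\epsilon<1/3$ as $n$ grows (Theorem 5.3). This applies to the centroid rule and to the max-quantile objective of Korkmaz (2026), however they are computed. At $\epsilon=0$, the best guarantee is exactly $\min_{1\le d<n}(d/n)^d$ (Theorem 4.4).

**Technical Overview.** Under the uniform distribution on a triangle, the marginal on a side can be tilted toward one end, however thin the triangle is. One new vertex, far away in the thin direction, cancels the tilt. We use this to give each of $k$ agents a switch that moves the mass of $\mathcal K^*$ in a direction they care about. A fair policy must follow most of the switches, or its quantile falls to $e^{-\Omega(k)}$. An approximately strategyproof mechanism cannot follow them. A product of triangles gives $k=\Theta(\log n)$.

For the tight bound we need $k=\Theta(\epsilon^{-2}\log n)$ switches, each of strength about $\epsilon$, in a polytope with only $n$ vertices. In Section 5 we spread the effect of each switch over many coordinates with a Hadamard matrix, and enforce this linear relation through the volumes of auxiliary simplices. There are then far fewer agents than settings of the switches, so no truthful agent need notice that the policy is unfair. We show that it is enough for an agent to be able to report a reward that would notice.

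The mechanism of Section 6 is an entropy-regularized centroid. It depends only on the row space of the matrix of returns, and a misreport changes that space by at most four one-dimensional steps. Each step reweights a log-concave measure by a concave function, which we show has little effect on the regularized centroid.

## 2 Related Work

Quantile fairness is due to Babichenko et al. (2024), and Alamdari et al. (2024) carried it to MDPs. We use the benchmark of Korkmaz (2026). The fairness guarantees in these works take the reward functions as given.

The closest work on incentives in alignment is that of Kleine Buening et al. (2025). They show that exact strategyproofness in RLHF costs a factor of $n$ in utilitarian welfare. They also give an approximately strategyproof median rule when the attainable feature vectors form a box, where the approximation comes from estimation error. Our objective is different, and our impossibility results cover mechanisms that allow a constant gain from lying.

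In social choice, Hylland (1980) extended the random dictatorship theorem of Gibbard (1977) to cardinal utilities; see Dutta et al. (2007). We use this only for $\epsilon=0$. Approximate strategyproofness has been studied in voting (Birrell & Pass, 2011) and in budget division (Aziz et al., 2026).

Deriving approximate truthfulness from stability is an idea of McSherry & Talwar (2007), and our mechanism is related to the regularized exponential mechanism of Gopi et al. (2023). Their analysis compares two densities on a fixed body whose log-ratio is Lipschitz. Here a single report changes the body and even its dimension. Private center points (Beimel et al., 2019) measure depth by counting input points, so one input has a small effect on depth. With volume this is no longer true. Our variance estimate follows Maurey (1991) and Bobkov & Ledoux (2000), and our polytopes use the classical Cayley embedding (see Huber et al., 2000).

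## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\Delta_n$ for the probability simplex in $\mathbb R^n$, and $\mathbf 1$ for the all-ones vector. Volumes and uniform distributions on a convex set are relative to its affine hull.

**Multi-objective Markov Decision Process.** The $n$ agents share a finite MDP, and agent $i$ has reward function $R_i$. We call $(R_1,\dots,R_n)$ a *profile*. The expected discounted return of a policy $\pi$ under $R_i$ is $J_i(\pi)$. A mixed policy is a distribution over policies, and $J_i$ extends to it by linearity. In a one-state MDP we identify a mixed policy with its distribution over actions, and normalize $J_i$ to be the expected reward.

**The optimal reward embedding polytope.** A policy optimization oracle maps each reward function $R_i$ to an optimal policy $\pi_i^*$. Following Korkmaz (2026), let
$$\mathcal K^*=\operatorname{conv}\big\{(J_1(\pi_j^*),\dots,J_n(\pi_j^*)):j\in[n]\big\},\qquad F_i(v)=\Pr_{x\sim\mathcal K^*}[x_i\le v].$$
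A mixed policy $\pi$ is *$q$-quantile fair* if $F_i(J_i(\pi))\ge q$ for every $i$.

**Standard inequalities.** Besides the inequalities of Hoeffding and Pinsker, we use the following.

**Fact 3.1** (Grünbaum, 1960; Lovász & Vempala, 2007). A closed halfspace containing the centroid of a $d$-dimensional convex body contains at least a $(d/(d+1))^d$-fraction of its volume. A closed halfspace containing the mean of a log-concave distribution has probability at least $1/e$.

**Fact 3.2** (Prékopa–Leindler; Prékopa, 1973). If nonnegative integrable functions satisfy $g_3((x+y)/2)^2\ge g_1(x)g_2(y)$ for all $x,y$, then $(\int g_3)^2\ge\int g_1\int g_2$. Marginals of log-concave functions are log-concave.

**Fact 3.3** (Marchal & Arbel, 2017). If $X\sim\mathrm{Beta}(a,b)$ and $x>0$, then each of the events $X\ge\mathbb EX+x$ and $X\le\mathbb EX-x$ has probability at most $e^{-2(a+b)x^2}$.

**Fact 3.4** (Boucheron et al., 2013, Theorem 6.10). If $g$ is convex and $1$-Lipschitz in $\ell_2$, and $\sigma$ is uniform on $\{\pm1\}^k$, then $\Pr[g(\sigma)>\mathbb Eg(\sigma)+x]\le e^{-x^2/8}$ for $x>0$.

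## 4 Fair Reinforcement Learning with Strategic Agents

A *mechanism* for an MDP maps each reported profile to a mixed policy. It makes no payments. It is $q$-quantile fair if its output is always $q$-quantile fair for the reported profile. We measure incentives in a way that is invariant to positive affine transformations of the rewards.

**Definition 4.1** (Approximate strategyproofness). A mechanism is *$\epsilon$-strategyproof* if the following holds for any two profiles that differ only in the report of one agent $i$. If $\pi$ and $\pi'$ are the respective outputs, and $J_i$ is the return of agent $i$ in the first profile, then
$$J_i(\pi')\le J_i(\pi)+\epsilon\,(\max J_i-\min J_i),$$
where the maximum and minimum are over all policies.

**Definition 4.2.** $Q(n,\epsilon)$ is the supremum of those $q$ such that, for every finite MDP and oracle, some mechanism for $n$ agents is both $\epsilon$-strategyproof and $q$-quantile fair.

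The definition places no limit on computation or on access to the MDP. Our main theorem is the combination of Theorems 5.5 and 6.2 below.

**Theorem 4.3.** *There are constants $c>0$ and $n_0$ such that for $n\ge n_0$ and $n^{-1/400}\le\epsilon\le1/4$,*
$$\tfrac1e\,n^{-24/\epsilon^2}\le Q(n,\epsilon)\le n^{-c/\epsilon^2}.$$

At $\epsilon=0$ the value can be computed exactly.

**Theorem 4.4.** *For every $n\ge2$, $Q(n,0)=\min_{d\in[n-1]}(d/n)^d$. This value is attained by the uniform mixture of $\pi_1^*,\dots,\pi_n^*$, and it equals $(1+o(1))e^{-n/e}$.*

The proof of Theorem 4.4 appears in Section A.

## 5 Manipulating the Optimal Reward Embedding Polytope

Hard instances must have linearly dependent return vectors, since otherwise the uniform mixture of the $\pi_i^*$ is $1/e$-quantile fair. We show that no coincidence among the reports is needed for this. A shared representation suffices.

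Fix a one-state MDP and a feature map $\psi$ from its actions to a Euclidean space. A *linear profile* is a list of weight vectors $\theta_1,\dots,\theta_n$, with rewards $R_i=\langle\theta_i,\psi\rangle$. We say that $(\epsilon,q)$ is *generically infeasible* for $n$ agents if, for some such $\psi$, no mechanism is $\epsilon$-strategyproof and $q$-quantile fair on a set of linear profiles whose complement has Lebesgue measure zero. This implies $Q(n,\epsilon)\le q$.

### 5.1 Switching systems

We first isolate the geometry that the argument needs.

**Definition 5.1** (Switching system). A *switching system of order $k\ge2$* consists of a finite set $\mathcal A_0$, a map $\phi:\mathcal A_0\to\mathbb R^d$ with $d\ge k^3$, functions $z_j^+,z_j^-:\mathcal A_0\to\mathbb R$, and linear functions $u_j:\mathbb R^d\to\mathbb R$, for $j\in[k]$. We require that:

1. Every $\phi(\alpha)$ is a vertex of $P=\operatorname{conv}\phi(\mathcal A_0)$, and $0\in P$.
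2. $u_j(P)=[-1,1]$ for every $j$.
3. For each $\sigma\in\{\pm1\}^k$, the following polytope has nonempty interior in $\mathbb R^{d+k}$:
$$K_\sigma=\operatorname{conv}\{(\phi(\alpha),z_1^{\sigma_1}(\alpha),\dots,z_k^{\sigma_k}(\alpha)):\alpha\in\mathcal A_0\}.$$

Let $u_\sigma=\frac1k\sum_j\sigma_ju_j$, applied to the first $d$ coordinates. We call $\sigma$ *$(\delta,p)$-biased* if $\Pr_{x\sim K_\sigma}[u_\sigma(x)\le\delta]\le p$.

All the polytopes $K_\sigma$ project onto $P$. A setting $\sigma$ of the switches is biased when it pushes almost all of the mass in its own direction.

**Lemma 5.2.** *Consider a switching system of order $k$, and let $\delta\in(0,1]$ and $p<1$. Let $\zeta$ be the fraction of $\sigma$ that are not $(\delta,p)$-biased, and suppose $N=n-|\mathcal A_0|-k\ge1$. Assume that either*

*(a) $\zeta=0$, $N\ge2^k$ and $\epsilon<\delta-3/k$, or*

*(b) $3\epsilon<\delta-3/k-\sqrt{2k/N}-2\zeta$.*

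*Then $(\epsilon,q)$ is generically infeasible for $n$ agents whenever $q>p+e^{-2k}$.*

The proof of Lemma 5.2 appears in Section B. In case (a) there are enough agents for every $u_\sigma$ to be somebody's reward. In case (b) the rewards $u_\sigma$ occur only as possible lies, which allows $k$ to be much larger than $\log n$.

Applying case (a) to a product of triangles already rules out every constant guarantee.

**Theorem 5.3.** *Fix $0\le\epsilon<1/3$. For all sufficiently large $n$, the pair $(\epsilon,q)$ with $q=n^{-(1/3-\epsilon)^2/14}$ is generically infeasible for $n$ agents.*

The proof of Theorem 5.3 appears in Section C.

### 5.2 Many switches with few vertices

A product of $k$ triangles has exponentially many vertices. The next proposition multiplies the number of switches by $S$ at only a polynomial cost in vertices, while weakening each switch by a factor of order $\sqrt S$.

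**Proposition 5.4.** *There are constants $c_1\in(0,1)$ and $k_0$ with the following property. If $S$ is a power of two, $L$ is a positive integer and $k=SL\ge k_0$, then there is a switching system of order $k$ with $|\mathcal A_0|\le8^Lk^{80}$ in which all but an $e^{-\sqrt k/20}$-fraction of the $\sigma$ are $\big(c_1/(4\sqrt S),\,e^{-c_1k/2}\big)$-biased.*

Taking $S\approx\epsilon^{-2}$ and $L\approx\log n$ gives the impossibility half of Theorem 4.3.

**Theorem 5.5.** *There are constants $c>0$ and $n_0$ such that for $n\ge n_0$ and $n^{-1/400}\le\epsilon\le1/4$, the pair $(\epsilon,n^{-c/\epsilon^2})$ is generically infeasible for $n$ agents.*

The proofs appear in Sections D and E.

## 6 An Oracle-Efficient Mechanism with the Optimal Trade-off

In this section we interpolate between the centroid of $\mathcal K^*$ and the uniform mixture of the $\pi_j^*$. For $t>0$ and $\lambda\in\Delta_n$, let
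$$f(\lambda)=t\sum_j\lambda_j\ln(n\lambda_j)\in[0,\,t\ln n].$$
Let $W\subseteq\mathbb R^n$ be a subspace containing $\mathbf 1$, let $P_W$ be the orthogonal projection onto it, and set $K_W=P_W\Delta_n$. For $x\in K_W$, let $\lambda_W(x)$ be the unique minimizer of $f$ on $\{\lambda\in\Delta_n:P_W\lambda=x\}$, and let $f_W(x)$ be the minimum value. The function $f_W$ is convex. Let $\nu_W$ be the distribution on $K_W$ with density proportional to $e^{-f_W}$, and define
$$\bar\lambda_W=\mathbb E_{x\sim\nu_W}[\lambda_W(x)].$$

---

**Algorithm 1** Entropy-regularized centroid

1. **Input:** MDP, reported rewards $R_1,\dots,R_n$, incentive bound $\epsilon>0$.
2. Call the oracle to obtain $\pi_j^*$ for each $j\in[n]$.
3. Form the matrix $A_{ij}=J_i(\pi_j^*)$. Let $W$ be the span of its rows and $\mathbf 1$.
4. Compute $\bar\lambda_W$ with $t=24/\epsilon^2$.
5. **Return:** the mixed policy that runs $\pi_j^*$ with probability $(\bar\lambda_W)_j$.

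---

After step 3 the algorithm has no further access to the MDP. Step 4 is an expectation under an explicit log-concave distribution in fewer than $n$ dimensions. We treat it as exact and count only oracle calls. The incentive guarantee rests on a stability estimate that does not depend on the dimension.

**Lemma 6.1.** *If $\mathbf 1\in W\subset W'$ and $\dim W'=\dim W+1$, then $\|\bar\lambda_{W'}-\bar\lambda_W\|_1\le(1+\sqrt2)/\sqrt t$.*

**Theorem 6.2.** *For every finite MDP, every $n$ and every $\epsilon>0$, Algorithm 1 is $\epsilon$-strategyproof and $\frac1en^{-24/\epsilon^2}$-quantile fair. It uses $n$ oracle calls and $n^2$ exact return evaluations.*

The proofs appear in Section F.

## 7 Discussion and Future Work

We have shown that building the benchmark from the agents' own optimal policies has a cost in incentives. The $1/e$ guarantee cannot be combined with even a weak form of strategyproofness, and in the range of Theorem 4.3 its best replacement is $n^{-\Theta(1/\epsilon^2)}$.

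These are worst-case asymptotic results, and we have not optimized the constants. Two ranges remain open. For $0<\epsilon<n^{-1/400}$, monotonicity makes the guarantee at most $\exp(-n^{\Omega(1)})$, but our bounds do not match. For $\epsilon\ge1/3$, we do not know where a constant guarantee first becomes possible. It would also be useful to find conditions on learned reward features that exclude the switching systems of Section 5.

## A Proof of Theorem 4.4

In this section we use Hylland's theorem in the following form (Dutta et al., 2007, Theorem 1). Consider a finite set of at least three alternatives, and all utility functions with a unique maximizer, maximum $1$ and minimum $0$. Suppose that a map from profiles to lotteries is strategyproof, and selects the common favorite whenever all agents have the same one. Then there is a fixed $\beta\in\Delta_n$ such that the map always draws agent $i$ with probability $\beta_i$ and selects that agent's favorite.

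*Proof of Theorem 4.4.* The uniform mixture is strategyproof, since a lie can only replace $\pi_i^*$ by a policy that is no better for agent $i$.

For fairness, let $d=\dim\mathcal K^*\le n-1$. If $d=0$, every quantile is $1$. Otherwise fix $i$, and shift $R_i$ so that the minimum of $x_i$ on $\mathcal K^*$ is $0$, attained at a vertex $v$. Let $\bar x=\frac1n\sum_jJ_i(\pi_j^*)$. Triangulate $\mathcal K^*$ using only its vertices, so that every simplex has $v$ as a vertex (Cohen & Hickey, 1979).

Consider one simplex, and let $b$ be the value of $x_i$ at its centroid. Its $d+1$ vertices come from distinct agents and all values are nonnegative, so $(d+1)b\le n\bar x$. By Fact 3.1, the set $\{x_i\le b\}$ fills at least a $(d/(d+1))^d$-fraction of the simplex. Contracting this set toward $v$ by the factor $(d+1)/n$ keeps it in the simplex and moves it into $\{x_i\le\bar x\}$. Summing over the simplices gives $F_i(\bar x)\ge(d/n)^d$.

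For the converse, take one state with actions $0,1,\dots,n$, and a strategyproof $q$-quantile fair mechanism with $q>0$. If all agents have the same unique favorite, then $\mathcal K^*$ is a point and fairness forces that action. So Hylland's theorem applies. Fix $d\in[n-1]$ and number the agents so that $\beta_1+\dots+\beta_d\le d/n$.

Let $\eta\in(0,1)$. Give agent $i\le d$ reward $1$ for action $i$, reward $1-\eta$ for the other actions in $[d]$, and $0$ otherwise. Give the remaining agents reward $1$ for action $0$ and $0$ otherwise. Agent $1$ then receives at most $d/n$.

The matrix $(1-\eta)\mathbf 1\mathbf 1^\top+\eta I$ is invertible, so $\mathcal K^*$ is a $d$-simplex. If $\lambda_0$ is the barycentric coordinate of action $0$, then $x_1\ge(1-\eta)(1-\lambda_0)$ and $\Pr[1-\lambda_0\le s]\le s^d$ for $s\ge0$. Hence $q\le(d/((1-\eta)n))^d$, and we let $\eta\to0$.

Finally, $x\ln(x/n)$ has minimum $-n/e$ at $x=n/e$ and second derivative $1/x$. Rounding $x$ to an integer therefore costs $O(1/n)$. $\square$

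## B Proof of Lemma 5.2

In this section we turn a switching system into a finite family of profiles. We use a parameter $\eta>0$. Terms written $o(1)$ tend to $0$ with $\eta$ and do not depend on the mechanism. "Biased" means $(\delta,p)$-biased.

*Proof of Lemma 5.2.* **The MDP.** The normal cone of $P$ at a vertex has nonempty interior. So we can choose pairwise distinct unit vectors $\theta_\alpha$, for $\alpha\in\mathcal A_0$, such that $\langle\theta_\alpha,\cdot\rangle$ is maximized over $P$ at $\phi(\alpha)$.

The MDP has one state. Its actions are $\mathcal A_0$ and $2k$ further actions $\omega_j^\pm$. Let $e_j^\pm$ be the standard basis of $\mathbb R^{2k}$, and let $z(\alpha)\in\mathbb R^{2k}$ list the values $z_j^\pm(\alpha)$. The features in $\mathbb R^d\times\mathbb R^{2k}$ are
$$\psi(\alpha)=(\phi(\alpha)+\eta\theta_\alpha,\ \eta z(\alpha)),\qquad\psi(\omega_j^\pm)=(0,\ e_j^\pm).$$
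We identify a linear function $u$ on $\mathbb R^d$ with its coefficient vector, and write $u(\pi)$ for the return of $\pi$ under the weights $(u,0)$.

**The reports.** There are three kinds of agents.

- For each $\alpha\in\mathcal A_0$, an *anchor* reports $(\theta_\alpha,0)$. Its unique optimal action is $\alpha$, because $\langle\theta_\alpha,\theta_{\alpha'}\rangle<1$ for $\alpha'\ne\alpha$ and $0\in P$.
- For each $j\in[k]$, a *switch agent* has a position $\sigma_j\in\{\pm1\}$ and reports $(u_j,(1+\sqrt\eta)e_j^{-\sigma_j})$. Its rewards on $\mathcal A_0$ are at most $1+O(\eta)$. So for small $\eta$ its unique optimal action is $\omega_j^{-\sigma_j}$.
- Each of $N$ *free agents* reports $(u,0)$, where $u$ is some $\pm u_j$, or is $u_{\sigma'}$ for a biased $\sigma'$. Each such $u$ is positive somewhere on $P$. So for small $\eta$ its optimal actions lie in $\mathcal A_0$.

Every one of these rewards has range at most $2+o(1)$.

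Suppose that a mechanism is $\epsilon$-strategyproof and $q$-quantile fair on a full-measure set $\mathcal G$ of linear profiles. Perturb each possible report of each agent independently and uniformly in a small ball. Take the radius so small that rewards change by at most $\eta$ and the statements about optimal actions remain true.

There are finitely many profiles, and condition 3 of Definition 5.1 gives $n>|\mathcal A_0|+k>d+2k$. So almost surely every perturbed profile lies in $\mathcal G$, and its weight vectors span $\mathbb R^{d+2k}$. Fix such a perturbation. We continue to refer to reports by their unperturbed values.

**What fairness requires.** Suppose that the switches are in a biased position $\sigma$ and some free agent reports $u_\sigma$. We claim that the output $\pi$ satisfies
$$u_\sigma(\pi)\ge\delta-2/k-o(1).\tag{1}$$

Since the weights span, $\mathcal K^*$ is an injective linear image of the convex hull of $\psi(\mathcal A_0)$ and the $k$ points $\psi(\omega_j^{-\sigma_j})$. Divide the $k$ coordinates along the vectors $e_j^{\sigma_j}$ by $\eta$. This does not change the distribution of $u_\sigma$. As $\eta\to0$, the rescaled hull converges to the full-dimensional polytope
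$$\big\{((1-\|\xi\|_1)\,y,\ \xi):y\in K_\sigma,\ \xi\in\mathbb R^k_{\ge0},\ \|\xi\|_1\le1\big\},$$
so the uniform distributions converge in total variation.

In the limit, $y$ is uniform on $K_\sigma$ and $\|\xi\|_1\sim\mathrm{Beta}(k,d+k+1)$. Since $d\ge k^3$, the mean of $\|\xi\|_1$ is at most $1/k$, and Fact 3.3 gives $\Pr[\|\xi\|_1>2/k]\le e^{-2k}$. As $|u_\sigma(y)|\le1$, the event $u_\sigma\le\delta-2/k$ has limiting probability at most $p+e^{-2k}<q$.

The limiting distribution of $u_\sigma$ has no atoms. So for small $\eta$ the reporting agent has $F_i(\delta-2/k)<q$, and fairness gives (1).

**What incentives allow.** Fix any reports of the free agents, and let $\pi_\sigma$ be the output when the switches are in position $\sigma$. In position $-1$, switch agent $j$ has return $u_j(\pi)+\pi(\omega_j^+)+o(1)$. If $\sigma^+$ and $\sigma^-$ differ only in coordinate $j$, with the indicated signs, strategyproofness gives
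$$u_j(\pi_{\sigma^+})-u_j(\pi_{\sigma^-})\le2\epsilon+\pi_{\sigma^-}(\omega_j^+)+o(1).$$
Thus, for uniform $\sigma$, $\mathbb E[\sigma_ju_j(\pi_\sigma)]\le\epsilon+\mathbb E[\pi_\sigma(\omega_j^+)]+o(1)$. Averaging over $j$ and using $\sum_j\pi_\sigma(\omega_j^+)\le1$ yields
$$\mathbb E_\sigma[u_\sigma(\pi_\sigma)]\le\epsilon+1/k+o(1).\tag{2}$$

**Case (a).** Let every $u_\sigma$ be reported by some free agent. Then (1) holds for every position of the switches. For small $\eta$ this contradicts (2).

**Case (b).** Give each free agent $i$ an independent uniform type $(j_i,b_i)\in[k]\times\{\pm1\}$, with reward $b_iu_{j_i}$. Fix a biased $\sigma$ and let $\pi$ be the truthful output. Let $\pi^{(i)}$ be the output when agent $i$ reports $u_\sigma$ instead. Strategyproofness gives
$$b_iu_{j_i}(\pi)\ge b_iu_{j_i}(\pi^{(i)})-2\epsilon-o(1).$$
Multiply by $2\cdot\mathbb 1[b_i=\sigma_{j_i}]$ and take expectations. The policy $\pi^{(i)}$ is independent of the type of agent $i$, so the first term on the right becomes $\mathbb E[u_\sigma(\pi^{(i)})]$, to which (1) applies.

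Let $p_j$ be the fraction of free agents of type $(j,\sigma_j)$. Averaging over $i$ gives
$$\mathbb E\Big[\sum_j2p_j\sigma_ju_j(\pi)\Big]\ge\delta-2/k-2\epsilon-o(1).$$
Each $p_j$ has mean $1/(2k)$ and variance at most $1/(2kN)$, so $\mathbb E\sum_j|2p_j-1/k|\le\sqrt{2k/N}$. Hence
$$\mathbb E[u_\sigma(\pi)]\ge\delta-2/k-2\epsilon-\sqrt{2k/N}-o(1).$$
For $\sigma$ that are not biased, $u_\sigma(\pi)\ge-1-o(1)$. Average over $\sigma$, and compare with (2) averaged over the types. This gives
$$3\epsilon\ge\delta-3/k-\sqrt{2k/N}-2\zeta-o(1),$$
which is a contradiction for small $\eta$. $\square$

## C Proof of Theorem 5.3

*Proof of Theorem 5.3.* Let $k=\lfloor\log_5n\rfloor$, and let $V\subset\mathbb R^{k^3}$ consist of the origin and the standard basis vectors. Define
$$\mathcal A_0=\{\pm1\}^k\times\{0,1\}^k\times V,\qquad\phi(x,b,v)=(x,v),\qquad z_j^\pm(x,b,v)=b_j(1\pm x_j),$$
and $u_j(x,v)=x_j$. This is a switching system. The polytope $K_\sigma$ is the product of a simplex and the $k$ triangles $\{|x_j|\le1,\ 0\le z_j\le1+\sigma_jx_j\}$. Under its uniform distribution the variables $\sigma_jx_j$ are independent, with density $(1+x)/2$ on $[-1,1]$ and mean $1/3$.

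Put $\kappa=1/3-\epsilon$ and $\delta=1/3-\kappa/2$. By Hoeffding's inequality, every $\sigma$ is $(\delta,e^{-k\kappa^2/8})$-biased. For large $n$ we have $4^k(k^3+1)+k+2^k\le n$ and $3/k<\kappa/2$, so Lemma 5.2(a) applies. Since $8\ln5<14$, we also have $e^{-k\kappa^2/8}+e^{-2k}<n^{-\kappa^2/14}$ for large $n$. $\square$

## D Proof of Proposition 5.4

In this section we first build a density on a cube that is a product of affine factors and has the required bias. We then simulate it by a polytope with few vertices. Throughout, $k=SL$ is larger than a suitable absolute constant.

Identify $[k]$ with $[S]\times[L]$. Let $H\in\{\pm1\}^{S\times S}$ be a Hadamard matrix, and define the orthogonal map $U$ on $\mathbb R^k$ by $(Uy)_{b\ell}=S^{-1/2}\sum_jH_{bj}y_{j\ell}$.

Call $\sigma$ *flat* if $\|U\sigma\|_4\le2k^{1/4}$. For uniform $\sigma$ we have $\mathbb E\|U\sigma\|_4\le(3k)^{1/4}\le1.32k^{1/4}$. By Fact 3.4, all but an $e^{-\sqrt k/20}$-fraction of the $\sigma$ are flat.

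### D.1 A density made of affine factors

The variables are $y_{j\ell}^b$, $v_{b\ell}$ and $w_{b\ell}$, for $j,b\in[S]$ and $\ell\in[L]$. Each lies in $[-1,1]$. For a small absolute constant $\beta\in(0,1)$ chosen below, set
$$h_{b\ell}=\beta S^{-1/2}\sum_jH_{bj}\,y_{j\ell}^b,$$
so that $|h_{b\ell}|\le\sqrt k$. We use the following affine factors $g$, with exponents $r_g$. All are nonnegative on the cube.

| Factors $g$ | Exponent $r_g$ | Role |
|---|---|---|
| $1\pm y^1_{j\ell}$ | $1$ | switch factors |
| $2\pm(y^{b+1}_{j\ell}-y^b_{j\ell})$, $b<S$ | $k^8$ | copy $y^1$ to each $y^b$ |
| $k\pm(v_{b\ell}-h_{b\ell})$ | $k^2$ | pull $v$ toward $\beta Uy^1$ |
| $2\pm(w_{b\ell}-v_{b\ell})$ | $1$ | pull $w$ toward $v$ |

Let $\mu_\sigma$ have density proportional to $\prod_gg^{r_g}$. The product includes both signs in the last three rows, and only the factors $1+\sigma_{j\ell}y^1_{j\ell}$ in the first. The copies ensure that each variable occurs in a bounded number of factors. The variables $v$ ensure that $w$ occurs only with exponent $1$.

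**Lemma D.1.** *There are absolute constants $\beta,c_1\in(0,1)$ such that, for large $k$ and every flat $\sigma$,*
$$\mu_\sigma\big(\langle U\sigma,w\rangle\le c_1k\big)\le e^{-c_1k}.$$

*Proof.* **One pair $(v,w)$.** Let $\chi(\xi)=(1-\xi^2/k^2)_+^{k^2}$. For a scalar $h$, define
$$\Xi(h)=\iint_{[-1,1]^2}(4-(w-v)^2)\,\chi(v-h)\,dv\,dw.$$
Let $M(h)$ be the mean of $w$ under the normalized integrand. Given all the $y$-variables, the pairs $(v_{b\ell},w_{b\ell})$ are independent, and $w_{b\ell}$ has mean $M(h_{b\ell})$.

We claim that there is an absolute $C\ge1$ such that for $|h|\le\sqrt k$,
$$e^{-Ch^2}\le\frac{\Xi(h)}{\Xi(0)}\le1,\qquad M'(0)\ge\frac1C,\qquad|M(h)-M'(0)h|\le C|h|^{3/2}.\tag{3}$$
The function $\Xi$ is even, and it is log-concave by Fact 3.2, so its maximum is at $0$. The function $M$ is odd.

As $k\to\infty$, $\chi$ converges to $e^{-\xi^2}$ on $[-2,2]$ together with its first two derivatives. So $\ln\Xi$ and $M$ have uniformly bounded first and second derivatives on $[-1,1]$. Taylor's theorem then gives the first and third bounds for $|h|\le1$.

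For $1\le|h|\le\sqrt k$ we have $|v-h|\le2|h|\le k/2$, so $\chi(v-h)\ge e^{-8h^2}\ge e^{-8h^2}\chi(v)$. This gives the first bound, and the third follows from $|M|\le1$.

Finally, integrating out $w$ gives
$$M'(0)=\frac4{3\,\Xi(0)}\int_{-1}^1(-v\chi'(v))\,dv,$$
which converges to a positive limit. This proves (3). Fix $\beta$ so that $4C\beta^2\le10^{-3}$ and $6C\sqrt\beta\le1/(10C)$.

**The $y$-variables.** Write $y=y^1\in[-1,1]^k$. Let $\mathbb P_0$ be the law under which the $y_{j\ell}$ have densities $(1+\sigma_{j\ell}x)/2$ on $[-1,1]$, the increments $y^{b+1}_{j\ell}-y^b_{j\ell}$ have density proportional to $(4-\xi^2)_+^{k^8}$, and all of these are independent. The marginal of $\mu_\sigma$ on the $y$-variables has density $\Omega/\mathbb E_0\Omega$ with respect to $\mathbb P_0$, where
$$\Omega=\mathbb 1\big[\text{all }|y^b_{j\ell}|\le1\big]\prod_{b,\ell}\frac{\Xi(h_{b\ell})}{\Xi(0)}\le1.$$

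Let $E_1$ be the event that every increment has absolute value at most $\tau=k^{-3}$. Comparing with the interval $[-\tau/2,\tau/2]$, one increment violates this with probability at most
$$\frac4\tau\Big(\frac{4-\tau^2}{4-\tau^2/4}\Big)^{k^8}\le4k^3e^{-3k^2/16}.$$
There are at most $k^2$ increments, so $\mathbb P_0(E_1^c)\le e^{-k}$. On $E_1$ we have $|y^b_{j\ell}-y_{j\ell}|\le k^{-2}$, and therefore
$$\|h-\beta Uy\|_2\le\beta/k,\qquad\|h\|_2\le2\beta\sqrt k.\tag{4}$$

Let $E_2$ be the event $\langle\sigma,y\rangle\ge k/4$. The mean of $\langle\sigma,y\rangle$ is $k/3$, so Hoeffding's inequality gives $\mathbb P_0(E_2^c)\le e^{-k/288}$.

With $\mathbb P_0$-probability at least $1-e^{-k}-1/k\ge1/2$, the event $E_1$ holds and $\|y\|_\infty\le1-k^{-2}$. In that case the indicator in $\Omega$ is $1$, and (3) and (4) give $\Omega\ge e^{-k/1000}$. Hence
$$\mu_\sigma(E_1^c\cup E_2^c)\le2e^{k/1000}\big(e^{-k}+e^{-k/288}\big)\le e^{-k/600}.$$

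**The $w$-variables.** Condition on $y$-variables in $E_1\cap E_2$. Since $U$ is orthogonal, (4) gives $\langle U\sigma,h\rangle\ge\beta k/4-\beta/\sqrt k\ge\beta k/5$. By (3), Hölder's inequality and flatness,
$$\mathbb E\langle U\sigma,w\rangle\ge\frac{\beta k}{5C}-C\|U\sigma\|_4\|h\|_2^{3/2}\ge\frac{\beta k}{5C}-6C\beta^{3/2}k\ge\frac{\beta k}{10C}.$$
The $w_{b\ell}$ are conditionally independent and $\|U\sigma\|_2^2=k$. By Hoeffding's inequality, $\langle U\sigma,w\rangle\le\beta k/(20C)$ has conditional probability at most $\exp(-\beta^2k/(800C^2))$. Any sufficiently small constant $c_1$ now works. $\square$

### D.2 Simulating the density by a polytope

*Proof of Proposition 5.4.* **Blocks.** Partition the variables into blocks. For each $b\in[S]$, the $L$ variables $w_{b1},\dots,w_{bL}$ form one block, with target mass $1/(2S)$. Each of the other $N_0=k+kS\le2k^2$ variables is a block of its own, with target mass $1/(2N_0)$.

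Write $L_s$ for the size of block $s$ and $\bar m_s\ge1/(4k^2)$ for its target mass. The target masses sum to $1$.

A factor *touches* the blocks whose variables it involves. An affine function that is nonnegative on a product of cubes is a sum of nonnegative affine functions on those cubes: subtract from each linear part its minimum, and distribute the remaining nonnegative constant. So we can write each factor as $g=\sum_sg_s$, summed over the blocks it touches, with every $g_s\ge0$.

Let $T=2N_0k^{36}$, so that $k^{37}\le T\le4k^{38}$. For each block $s$, add a *pinning factor* $g=g_s\equiv1$ that touches only $s$. Its exponent is the positive integer $T\bar m_s-L_s-1$.

**The switching system.** An element of $\mathcal A_0$ consists of a block $s$, a corner $x\in\{\pm1\}^{L_s}$, and a label $a_g\in\{0,\dots,r_g\}$ for each factor $g$ touching $s$. Switch factors of both signs are included. Its coordinates are
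$$m_s=1,\qquad X_s=x,\qquad Z_{g,a}=\mathbb 1[a_g=a]\,\frac{g_s(x)}{\bar m_s}\quad(1\le a\le r_g).$$
The coordinates belonging to other blocks, or to factors that do not touch $s$, are zero.

Let $z_{j\ell}^\pm$ be the coordinate $Z_{g,1}$ of the switch factor $g=1\pm y^1_{j\ell}$. Let $\phi$ list all other coordinates, omitting one redundant mass $m_{s_0}$. Set $u_{j\ell}=\sum_bH_{bj}X_{b\ell}$, where $X_{b\ell}$ is the coordinate corresponding to $w_{b\ell}$.

A $w$-block has $2^L$ corners and is touched by $2L$ factors of exponent $1$ and one pinning factor. It contributes at most $8^LT$ elements. Any other block contributes at most $8(k^8+1)^4(k^2+1)^2T$ elements. Thus
$$|\mathcal A_0|=O(8^Lk^{39}+k^{76}),$$
which is at most $8^Lk^{80}$ for large $k$.

For each factor $g$, let $G_g=\sum_s(m_s/\bar m_s)\,g_s(X_s/m_s)$. This extends to a linear function of $(m,X)$. If we keep the $Z$-coordinates of any chosen set of factors, the convex hull of our points is given by
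$$m\ge0,\quad\sum_sm_s=1,\quad\|X_s\|_\infty\le m_s,\quad Z_{g,a}\ge0,\quad\sum_aZ_{g,a}\le G_g.\tag{5}$$

Indeed, all our points satisfy (5). Conversely, take a solution of (5). Choose block $s$ with probability $m_s$, and a random corner with mean $X_s/m_s$. Independently give each chosen factor $g$ the label $a\ge1$ with probability $Z_{g,a}/G_g$, and the label $0$ otherwise, reading $0/0$ as $0$. The resulting random point has the given solution as its mean.

Fixing $m_s=1$ and $X_s=x$ in (5) defines a face that is a product of simplices, and the corresponding points $\phi(\alpha)$ are vertices of it. Taking $m_{s_0}=1$, $X=0$ and $Z=0$ shows that $0\in P$. Each $u_{j\ell}$ takes exactly the values $0$ and $\pm1$ on $\phi(\mathcal A_0)$. The polytopes $K_\sigma$ are full-dimensional by (5), and the pinning factors alone give $d\ge k^3$. So this is a switching system.

**The uniform distribution on $K_\sigma$.** Put $x_s=X_s/m_s$. By (5), the fiber over $(m,X)$ has volume $\prod_gG_g^{r_g}/r_g!$. The change of variables from $X$ to $x$ has Jacobian $\prod_sm_s^{L_s}$. Hence the law of $(m,x)$ is the product measure $\mathbb P_1=\mathrm{Dirichlet}(T\bar m)\otimes\mu_\sigma$, reweighted by
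$$\Lambda=\prod_g\big(G_g/g(x)\big)^{r_g},$$
where the product is over the factors of $\mu_\sigma$. Their exponents sum to at most $3k^{10}$. Each ratio $G_g/g(x)$ is a weighted average of the numbers $m_s/\bar m_s\le4k^2$.

Let $B$ be the event that $|m_s/\bar m_s-1|\le k^{-11}$ for all $s$. There are at most $3k^2$ blocks, so Fact 3.3 gives
$$\mathbb P_1(B^c)\le6k^2e^{-2T(k^{-13}/4)^2}\le6k^2e^{-k^{11}/8}.$$
On $B$ we have $1/2\le\Lambda\le2$, and everywhere $\Lambda\le(4k^2)^{3k^{10}}$. It follows that $\mathbb E_1\Lambda\ge1/4$ and $\mathbb E_1[\Lambda\mathbb 1_{B^c}]\le e^{-k}$.

On $B$, replacing each $m_s$ by $\bar m_s$ changes each $u_{j\ell}$ by at most $k^{-11}$. Therefore
$$\Big|u_\sigma-\frac{\langle U\sigma,w\rangle}{2k\sqrt S}\Big|\le k^{-11}.$$
So on $B$, the inequality $u_\sigma\le c_1/(4\sqrt S)$ implies $\langle U\sigma,w\rangle\le c_1k$. For flat $\sigma$, Lemma D.1 now gives
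$$\Pr_{K_\sigma}\big[u_\sigma\le c_1/(4\sqrt S)\big]\le4\big(2e^{-c_1k}+e^{-k}\big)\le e^{-c_1k/2}.\qquad\square$$

## E Proof of Theorem 5.5

*Proof of Theorem 5.5.* Let $\epsilon_0=c_1/16$. If $\epsilon_0\le\epsilon\le1/4$, every $\epsilon$-strategyproof mechanism is $1/4$-strategyproof. Theorem 5.3 then gives the claim for any $c\le\epsilon_0^2/2016$.

Now let $n^{-1/400}\le\epsilon\le\epsilon_0$. Let $S$ be the largest power of two that is at most $(\epsilon_0/\epsilon)^2$. Let $L=\lfloor\frac16\log_2n\rfloor$ and $k=SL$. Then $L\le k\le n^{1/200}\log_2n$, so $k\to\infty$ uniformly in $\epsilon$.

The system of Proposition 5.4 has $\delta=c_1/(4\sqrt S)\ge4\epsilon$ and $|\mathcal A_0|\le n^{0.9}(\log_2n)^{80}$. For large $n$ this gives $N\ge n/2$ and $\sqrt{2k/N}=o(\epsilon)$. Since $\epsilon\ge\epsilon_0/\sqrt{2k}$, the terms $3/k$ and $2\zeta\le2e^{-\sqrt k/20}$ are also $o(\epsilon)$. These estimates are uniform in $\epsilon$.

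So Lemma 5.2(b) applies for all $n$ beyond an absolute constant, and $(\epsilon,q)$ is generically infeasible whenever $q>e^{-c_1k/2}+e^{-2k}$. The theorem follows from $k\ge\epsilon_0^2L/(2\epsilon^2)$. $\square$

## F Proofs of Lemma 6.1 and Theorem 6.2

By Pinsker's inequality, $f$ is $t$-strongly convex with respect to $\ell_1$. In particular,
$$f\big(\tfrac{\lambda+\lambda'}2\big)\le\tfrac12\big(f(\lambda)+f(\lambda')\big)-\tfrac t8\|\lambda-\lambda'\|_1^2.\tag{6}$$
Also, if $\lambda$ minimizes $f$ on a convex set containing $\lambda'$, then
$$f(\lambda')-f(\lambda)\ge\tfrac t2\|\lambda'-\lambda\|_1^2.\tag{7}$$

We need two estimates. The first uses the argument of Maurey (1991) and Bobkov & Ledoux (2000). The second is a classical inequality of Berwald type.

**Lemma F.1.** *For $u\in[-1,1]^n$, the function $\varphi(x)=\langle u,\lambda_W(x)\rangle$ has variance at most $1/t$ under $\nu_W$.*

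*Proof.* Let $x,y\in K_W$, $s\in\mathbb R$ and $D=\varphi(x)-\varphi(y)$. Applying (6) to $\lambda_W(x)$ and $\lambda_W(y)$ gives
$$\tfrac12sD-\tfrac12\big(f_W(x)+f_W(y)\big)\le\tfrac12sD-\tfrac t8D^2-f_W\big(\tfrac{x+y}2\big)\le\tfrac{s^2}{2t}-f_W\big(\tfrac{x+y}2\big).$$
Apply Fact 3.2 to $e^{s\varphi-f_W}$, $e^{-s\varphi-f_W}$ and $e^{s^2/(2t)-f_W}$, each extended by zero outside $K_W$. This yields $\mathbb E[e^{s\varphi}]\,\mathbb E[e^{-s\varphi}]\le e^{s^2/t}$. Comparing the coefficients of $s^2$ as $s\to0$ proves the lemma. $\square$

**Lemma F.2.** *If $g$ is bounded, nonnegative and concave on the support of a log-concave distribution, then $\mathbb E[g^2]\le2(\mathbb Eg)^2$.*

*Proof.* By Fact 3.2, $G(s)=\Pr[g\ge s]$ is log-concave. Since $G(0)=1$, we have $G(s+s')\le G(s)G(s')$ for $s,s'\ge0$. Integrating over $s$ and $s'$ gives $\frac12\mathbb E[g^2]\le(\mathbb Eg)^2$. $\square$

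*Proof of Lemma 6.1.* Write points of $W'$ as $(x,z)$, with $x\in W$ and $z$ the orthogonal coordinate. Then $K_{W'}$ projects onto $K_W$, its dimension is larger by one, and $f_W(x)=\min_zf_{W'}(x,z)$. Consider the convex sets
$$C=\{(x,h):x\in K_W,\ h\ge f_W(x)\},\qquad C'=\{(x,z,h):(x,z)\in K_{W'},\ h\ge f_{W'}(x,z)\}.$$
Give each the probability density proportional to $e^{-h}$, and write $\mathbb E$ and $\mathbb E'$ for the two expectations. The marginals on $K_W$ and $K_{W'}$ are $\nu_W$ and $\nu_{W'}$. The variable $h-f_W$ is standard exponential under $\mathbb E$, and so is $h-f_{W'}$ under $\mathbb E'$.

The set $C'$ projects onto $C$, and the length of the fiber over $(x,h)$ is a bounded concave function on $C$. Normalize it to a function $\rho$ with $\mathbb E\rho=1$. Then $\mathbb E'[Y]=\mathbb E[\rho Y]$ for every function $Y$ of $(x,h)$, and Lemma F.2 gives $\mathbb E[\rho^2]\le2$. We can now write
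$$\bar\lambda_{W'}-\bar\lambda_W=\mathbb E\big[(\rho-1)\lambda_W(x)\big]+\mathbb E'\big[\lambda_{W'}(x,z)-\lambda_W(x)\big].$$

The inner product of the first term with any $u\in[-1,1]^n$ is a covariance. By Cauchy–Schwarz, $\operatorname{Var}\rho\le1$ and Lemma F.1, it is at most $1/\sqrt t$. So the first term has $\ell_1$-norm at most $1/\sqrt t$.

For the second term, Cauchy–Schwarz gives
$$\mathbb E'[f_{W'}-f_W]=\mathbb E[\rho\,(h-f_W)]-1\le\sqrt2\cdot\sqrt2-1=1.$$
The point $\lambda_{W'}(x,z)$ lies in the set on which $\lambda_W(x)$ minimizes $f$. By (7), $\mathbb E'\|\lambda_{W'}(x,z)-\lambda_W(x)\|_1^2\le2/t$. So the second term has $\ell_1$-norm at most $\sqrt{2/t}$. $\square$

*Proof of Theorem 6.2.* We first prove fairness. Since $A=AP_W$, the matrix $A$ maps $K_W$ onto $A\Delta_n=\mathcal K^*$. This map is injective: if two points of $K_W$ have the same image, their difference lies in $W$ and is orthogonal to $\mathbf 1$ and to every row of $A$. So $A$ carries the uniform distribution on $K_W$ to the uniform distribution on $\mathcal K^*$.

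The output has return vector $A\bar\lambda_W=\mathbb E_{\nu_W}[Ax]$. By Fact 3.1, the set $\{x:(Ax)_i\le(A\bar\lambda_W)_i\}$ has $\nu_W$-probability at least $1/e$. Since $0\le f_W\le t\ln n$, the density of $\nu_W$ relative to the uniform distribution is at most $n^t$. Thus $F_i((A\bar\lambda_W)_i)\ge n^{-t}/e$ for every $i$.

For incentives, suppose that agent $i$ misreports, producing a matrix $A'$ and a subspace $W'$. The matrices $A$ and $A'$ agree outside row $i$ and column $i$. Let $e_i$ be the $i$-th basis vector, and let $A_i$ and $A_i'$ be the $i$-th rows. Then
$$W+\operatorname{span}\{e_i,A_i'\}=W'+\operatorname{span}\{e_i,A_i\}.$$
So $W$ and $W'$ are joined by at most four one-dimensional steps, and Lemma 6.1 gives $\|\bar\lambda_{W'}-\bar\lambda_W\|_1\le4(1+\sqrt2)/\sqrt t$.

The policy that replaces $\pi_i^*$ has true return at most $A_{ii}$, and the other policies are unchanged. Both weight vectors sum to $1$, so the gain of agent $i$ is at most
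$$\langle A_i,\bar\lambda_{W'}-\bar\lambda_W\rangle\le\tfrac12\|\bar\lambda_{W'}-\bar\lambda_W\|_1(\max J_i-\min J_i)\le\frac{2(1+\sqrt2)}{\sqrt{24}}\,\epsilon\,(\max J_i-\min J_i).$$
Since $2(1+\sqrt2)<\sqrt{24}$, the mechanism is $\epsilon$-strategyproof. $\square$
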